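# Encrypted Linear Dynamic Control at Multiplicative Depth One: Removal of Re-encryption and the Modulus–Accuracy Trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee, Lee, Kim, and Shim showed that a linear dynamic controller can run indefinitely on a cryptosystem that evaluates only bounded sums of products of fresh ciphertexts. Their design re-encrypts every control input and takes a plaintext modulus of order $\epsilon^{-2}$ for closed-loop accuracy $\epsilon$. In this paper, we remove the re-encryption. Every strictly proper linear controller stabilizing a linear plant, even an unstable controller, is reproduced to accuracy $\epsilon$ under bounded persistent disturbances from the last $W$ encrypted measurements. Here $W=O(\log(1/\epsilon))$ if the controller has no eigenvalue on the unit circle, and $W=O(\epsilon^{-1}\log(1/\epsilon))$ otherwise. When $l$ measurements are sent as $d\ge l$ plaintexts, a modulus of order $W\epsilon^{-1-l/d}$ suffices. We prove that $\epsilon^{-1-l/d}$ is a lower bound when the actuator only rescales one decrypted value per input and neither the scale nor the sensor encoding depends on the controller. For observable controllers with re-encryption, this order is attained exactly. Finally, on the BGV scheme with a sufficiently large ring degree, the design without re-encryption needs one homomorphic multiplication per step and no evaluation keys.

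## I. Introduction

A controller hosted on a remote server exposes its parameters and the plant signals to whoever can read that server. Encrypted control prevents this by evaluating the control law under homomorphic encryption (HE) [2]. Dynamic controllers are the difficult case, because their state is multiplied at every step while an inexpensive HE scheme tolerates only a few successive multiplications.

One line of work asks the plant for help. The state [2] or the control input [3] is decrypted, encrypted again, and returned to the server. With this re-encryption, the control input can be written in terms of finitely many past inputs and outputs [1], [4]. In particular, [1, Theorem 1] achieves any accuracy $\epsilon$ over an infinite horizon at multiplicative depth one. It assumes a controllable and observable controller and a plant without disturbances, and its conditions call for a plaintext modulus of order $\epsilon^{-2}$.

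A second line avoids re-encryption by making the state matrix integer, through periodic approximation [5] or redesign [6]. The state is then updated recursively forever. With encrypted parameters this is done by external products, and fast versions based on Ring Learning With Errors (RLWE) are given in [7], [8]. In [9], unencrypted gains, a zooming quantizer, and an actuator with memory give asymptotic tracking with a finite modulus in the absence of disturbances.

A third line discards the past, by resets [10] or by a finite impulse response (FIR) approximation [11]. It needs neither re-encryption nor unlimited recursion. However, resets cause transients, and time-invariant FIR control is limited to strongly stabilizable plants [12]. The three approaches are compared in [13].

### A. Contribution and Outline

Let the plant have $l$ outputs and $h$ inputs, and let the sensor send $d\ge l$ plaintexts per step. We strengthen the theorems of [1] as follows.

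- Under the same requirement on the cryptosystem, Theorem 1 removes re-encryption, drops controllability and observability, and admits bounded persistent disturbances. If the controller has no eigenvalue on the unit circle, it uses $W=O(\log(1/\epsilon))$ past samples and a modulus $O(W\epsilon^{-1-l/d})$. Otherwise the same holds with $W=O(\epsilon^{-1}\log(1/\epsilon))$.
- For an observable controller with re-encryption, Proposition 1 gives the modulus $O(\epsilon^{-1-l/d})$. Theorem 3 gives the matching lower bound, with or without re-encryption, when the actuator only rescales and the scale and sensor encoding are independent of the controller.
- Theorem 2 replaces the $2n$ multiplications per step of the RLWE design in [1], where $n$ is the controller order, by one. It requires a ring degree of at least $hdW$.

The cost of removing re-encryption is a window that grows with the accuracy. Theorem 4 shows that at least logarithmic growth is unavoidable for minimal non-FIR controllers started at rest.

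Several ingredients are known. The splitting into stable and anti-stable parts, with a periodic integer approximation of the latter, comes from [5]. That only the output has to fit into the plaintext space was observed in [3]. Digit decomposition is standard in HE [14], and our perturbation analysis follows [1]. The additional step in Theorem 1 is to perturb the given controller so that the whole tail of its anti-stable impulse response vanishes modulo the output range.

Section II states the problem. Sections III and IV give the general and the RLWE designs. Section V contains the lower bounds and comparisons, Section VI an example, and Section VII the conclusion.

### B. Notation

Let $\mathbb Z_N:=\mathbb Z\cap[-N/2,N/2)$, and let $\bmod N$ take values in this set. The symbol $\|\cdot\|$ is the infinity norm of a vector or matrix, or the largest absolute coefficient of a polynomial. Rounding $\lceil\cdot\rfloor$ is entrywise, and $\lceil M\rfloor_g:=g\lceil M/g\rfloor$. If $M$ has $\nu$ columns, then $\|\lceil M\rfloor_g-M\|\le \nu g/2$. We write $M\in g\mathbb Z$ if all entries are integer multiples of $g$. Unit vectors are denoted by $\mathsf e_i$, and $\mathrm{col}$ stacks its arguments. Asymptotic notation refers to $\epsilon\to0$, with the plant, controller, disturbance bound, and $d$ fixed.

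## II. Preliminaries & Problem Formulation

### A. Required Homomorphic Properties

Section III uses only the following property of a scheme with plaintext space $\mathbb Z_N$. Messages are always reduced modulo $N$ before encryption.

**Property 1** ([1]). For given $N$ and $\bar r$, there is an operation $\mathsf{Prod}$ such that, for all $r\le\bar r$ and $a_i,m_i\in\mathbb Z_N$,
$$\mathsf{Dec}\big(\mathsf{Prod}(\{\mathsf{Enc}(a_i)\}_{i=1}^r,\{\mathsf{Enc}(m_i)\}_{i=1}^r)\big)=\sum_{i=1}^r a_im_i \bmod N .$$

### B. RLWE-based Cryptosystem

Section IV uses the BGV scheme [14]. Let $p$ be a power of two, let $R_p:=\mathbb Z[X]/\langle X^p+1\rangle$, and let $q$ be coprime to $N$. A message $m\in R_p$ with coefficients in $\mathbb Z_N$ is encrypted as $(a\,\mathsf{sk}+Ne+m,\,-a)\bmod q$. Here $a$ is uniform, $\mathsf{sk}$ is the secret key, and the error satisfies $\|e\|\le\sigma$.

The *phase* of a ciphertext $(c_0,c_1,c_2)$ is $c_0+c_1\mathsf{sk}+c_2\mathsf{sk}^2\bmod q$, with $c_2=0$ for a pair. Decryption reduces the phase modulo $N$. Multiplication is
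$$\mathsf{Mult}\big((c_0,c_1),(c_0',c_1')\big):=(c_0c_0',\ c_0c_1'+c_1c_0',\ c_1c_1')\bmod q .$$
Modulo $q$, phases add under addition, multiply under $\mathsf{Mult}$, and commute with multiplication by $X$. The phase of a fresh ciphertext is congruent to $m+Ne$, whose norm is at most $E:=N(\sigma+1/2)$.

### C. Problem Formulation

The plant and the given controller are
$$x_p(k+1)=Ax_p(k)+Bu(k)+w(k),\qquad y(k)=Cx_p(k)+v(k),\tag{1}$$
$$x(k+1)=Fx(k)+Gy(k),\qquad u(k)=Hx(k),\qquad x(0)=x_0,\tag{2}$$
where $u(k)\in\mathbb R^h$, $y(k)\in\mathbb R^l$, and $x(k)\in\mathbb R^n$. We assume that
$$\mathsf A:=\begin{bmatrix}A&BH\\GC&F\end{bmatrix}$$
is Schur stable. For a fixed $\bar w>0$, the data $(x_p(0),w,v)$ are *admissible* if $\|x_p(0)\|$, $\|w(k)\|$, and $\|v(k)\|$ never exceed $\bar w$.

After a real change of controller coordinates,
$$F=\mathrm{diag}(F_s,F_a),\quad G=\mathrm{col}\{G_s,G_a\},\quad H=[H_s,\ H_a],\quad x_0=\mathrm{col}\{x_{0,s},x_{0,a}\},\tag{3}$$
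where the eigenvalues of $F_s$ lie in the closed unit disk and those of $F_a$ lie outside it. If a block is absent, conditions on it are void.

Let $x',u',y'$ denote the signals of the loop (1)–(2). By stability, we can fix $S$ so that their norms are at most $S-2$ for all admissible data. An implementation has *accuracy* $\epsilon$ if, for all admissible data, its closed loop with (1) satisfies
$$\|u(k)-u'(k)\|\le\epsilon,\qquad\|y(k)-y'(k)\|\le\epsilon,\qquad\forall k\ge0.\tag{4}$$
Our goal is (4) under Property 1, with all signals and control parameters encrypted, a memoryless sensor, and an actuator that only decrypts and rescales.

To measure the effect of errors, consider
$$x(k+1)=Fx(k)+Gy(k)+e_x(k),\quad u(k)=Hx(k)+e_u(k),\quad x(0)=x_0+e_0 .\tag{5}$$
The difference between the states of the loops (1), (5) and (1), (2) has state matrix $\mathsf A$, input $\mathrm{col}\{Be_u,e_x\}$, and initial value $\mathrm{col}\{0,e_0\}$. Choose $\alpha$ and $\gamma\in(0,1)$ with $\|\mathsf A^k\|\le\alpha\gamma^k$, and put
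$$\beta:=1+\frac{\alpha(2+\|B\|)}{1-\gamma}\max\{1,\|C\|,\|H\|\}.$$
If $\|e_0\|\le\Delta$ and $\|e_x(j)\|,\|e_u(j)\|\le\Delta$ for $j<k$, summing the geometric series gives
$$\|x(j)-x'(j)\|,\ \|y(j)-y'(j)\|,\ \|Hx(j)-u'(j)\|\le(\beta-1)\Delta,\qquad j\le k.\tag{6}$$
Any other $\beta$ with this property may be used below.

## III. Encrypted Controller Design

An unstable controller gives ever larger weights to older measurements, so its impulse response cannot be truncated over the reals. Modular arithmetic behaves differently. If $F=2$, $G=H=1$, $x_0=0$, and the measurements are integers, then $u(k)=\sum_{i=1}^k2^{i-1}y(k-i)$. All terms with $i>W$ vanish modulo $2^W$, so the last $W$ measurements determine $u(k)$ as long as feedback keeps it in $\mathbb Z_{2^W}$. We show that every controller is close to a periodic one with a similar property.

Fix a quantization step $L\in(0,1/2]$, and define
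$$F_L:=(1-L)F_s,\qquad Q:=\lceil 2S/L^3\rceil,\qquad g:=\sqrt{2S/(LQ)}\le L.$$
Let $T$ be the least positive integer such that
$$nQ\|F_a^{-T}\|\le2L,\qquad\sum_{i\ge T}\|H_sF_L^i\|\le L,\tag{7}$$
and set $W:=2T$. Let $\kappa:=\sup_{i\ge0}\|F_a^{-i}\|$, with $\kappa:=1$ if $F_a$ is absent, and let
$$c:=\|F\|+\|G\|+\|x_0\|+\kappa(n+l).$$

**Lemma 1.** There exist $T$-periodic matrices $\tilde F(k),\tilde G(k),\tilde H(k)$, $k\in\mathbb Z$, and a vector $\tilde x_0$ with
$$\|\tilde F(k)-F\|,\ \|\tilde G(k)-G\|,\ \|\tilde H(k)-H\|,\ \|\tilde x_0-x_0\|\le cL,\tag{8}$$
whose impulse response and free response,
$$K_i(k):=\tilde H(k)\tilde F(k-1)\cdots\tilde F(k-i+1)\tilde G(k-i),\qquad f(k):=\tilde H(k)\tilde F(k-1)\cdots\tilde F(0)\tilde x_0,$$
satisfy
$$L\big(K_i(k)-H_sF_L^{i-1}G_s\big)\in2S\mathbb Z\quad(i\ge W),\qquad f(k)-H_sF_L^kx_{0,s}\in2S\mathbb Z\quad(k\ge W).\tag{9}$$

*Proof.* Put $M:=\lceil F_a^T\rfloor_Q$ and $J:=F_a^{-T}M$. By (7), $\|J-I\|\le L\le1/2$, so $\|J\|\le3/2$ and $\|J^{-1}\|\le2$. Let $J_{T-1}:=J$ and $J_j:=I$ for $j<T-1$. For $0\le j<T$, define
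$$\begin{aligned}
\tilde F(j)&:=\mathrm{diag}(F_L,\ J_jF_a),\\
\tilde G(j)&:=\mathrm{col}\{G_s,\ J_jF_a^{j+1-T}\lceil F_a^{T-1-j}G_a\rfloor_g\},\\
\tilde H(j)&:=\big[H_s,\ \lceil H_aF_a^jJ\rfloor_gJ^{-1}F_a^{-j}\big],\\
\tilde x_0&:=\mathrm{col}\{x_{0,s},\ J\lceil x_{0,a}\rfloor_{Lg}\},
\end{aligned}$$
and extend the matrices periodically. The four differences in (8) are at most $L\|F\|$, $L(\|G\|+\kappa l)$, $Ln\kappa$, and $L(\|x_0\|+1)$, respectively.

The first block contributes $H_sF_L^{i-1}G_s$ to $K_i(k)$ and $H_sF_L^kx_{0,s}$ to $f(k)$. For the second block, write $k=tT+j$ and $k-i=t_0T+j_0$ with $0\le j,j_0<T$. If $i\ge W$, then $\nu:=t-t_0-1\ge1$.

The input at time $k-i$ reaches the state at time $(t_0+1)T$ through $J\lceil F_a^{T-1-j_0}G_a\rfloor_g$. Each of the next $\nu$ periods multiplies the state by $JF_a^T$, and the last $j$ steps multiply it by $F_a^j$. Since $J^{-1}(JF_a^T)^\nu J=M^\nu$, the second block contributes
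$$\lceil H_aF_a^jJ\rfloor_g\,M^\nu\,\lceil F_a^{T-1-j_0}G_a\rfloor_g\in g^2Q\mathbb Z$$
to $K_i(k)$. In the same way, for $k\ge W$ it contributes
$$\lceil H_aF_a^jJ\rfloor_g\,M^t\,\lceil x_{0,a}\rfloor_{Lg}\in Lg^2Q\mathbb Z$$
to $f(k)$. As $Lg^2Q=2S$, this proves (9). ∎

The order $\epsilon^{-2}$ in [1] arises because the rounding error of a gain is multiplied by a message of size $1/L$. The next lemma spreads $l$ large integers over $d$ smaller ones. A matrix base is used so that $d$ need not be a multiple of $l$.

**Lemma 2.** Let $d\ge l$ and $\bar m:=3^l(2S/L)^{l/d}$. There exist $\Theta\in\mathbb Z^{l\times d}$ and $\mathsf{Dig}:\mathbb Z^l\to\mathbb Z^d$ such that $\Theta\,\mathsf{Dig}(\xi)=\xi$ for all $\xi$, and $\|\mathsf{Dig}(\xi)\|\le\bar m$ whenever $\|\xi\|\le S/L$.

*Proof.* Let $b:=\lceil(2S/L)^{1/d}\rceil+1$, so that $b\ge3$ and $b^l\le\bar m$. Define $\mathcal B\in\mathbb Z^{l\times l}$ by $\mathcal B\mathsf e_i=b\mathsf e_i-\mathsf e_{i+1}$, with $\mathsf e_{l+1}:=0$. The Neumann series gives $\|\mathcal B^{-1}\|\le1/(b-1)$. Modulo the lattice $\mathcal B\mathbb Z^l$, we have $\mathsf e_i\equiv b^{i-1}\mathsf e_1$ and $b^l\mathsf e_1\equiv0$. Hence the recursion
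$$\xi^0:=\xi,\qquad\mu_j:=\sum_{i=1}^lb^{i-1}\xi_i^j\bmod b^l,\qquad\xi^{j+1}:=\mathcal B^{-1}(\xi^j-\mu_j\mathsf e_1)$$
stays in $\mathbb Z^l$. Set
$$\mathsf{Dig}(\xi):=\mathrm{col}\{\mu_0,\ldots,\mu_{d-l-1},\xi^{d-l}\},\qquad\Theta:=[\mathsf e_1,\mathcal B\mathsf e_1,\ldots,\mathcal B^{d-l-1}\mathsf e_1,\ \mathcal B^{d-l}].$$
Unrolling the recursion gives $\Theta\,\mathsf{Dig}(\xi)=\xi$. Each $|\mu_j|$ is at most $b^l/2$. If $\|\xi\|\le S/L\le(b-1)^d/2$, then
$$\|\xi^{d-l}\|\le\frac{(b-1)^l}{2}+\frac{b^l}{2}\sum_{i\ge1}(b-1)^{-i}\le b^l.\qquad∎$$

We now build the encrypted controller. Let $\delta:=2S/N$. Offline, we encrypt the entries of
$$\bar K_i(k):=\lceil LK_i(k)\Theta/\delta\rfloor\quad(1\le i\le W),\qquad\bar f(k):=\lceil f(k)/\delta\rfloor\quad(0\le k<W),$$
and put $\bar f(k):=0$ for $k\ge W$. By periodicity, these are finitely many ciphertexts. At time $k$, the sensor encrypts the $d$ entries of
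$$m(k):=\mathsf{Dig}(\lceil y(k)/L\rfloor).\tag{10}$$
The server uses $\mathsf{Prod}$ to obtain an encryption $\bar{\mathbf u}(k)$ of
$$\zeta(k):=\bar f(k)+\sum_{i=1}^{\min\{k,W\}}\bar K_i(k)m(k-i).\tag{11}$$
For $k<W$, the offset is treated as a product with $\mathsf{Enc}(1)$. Thus each entry is always a sum of at most $dW$ products of fresh ciphertexts. The actuator applies
$$u(k)=\delta\,\mathsf{Dec}(\bar{\mathbf u}(k))=\delta\,(\zeta(k)\bmod N)\tag{12}$$
and sends nothing back.

**Theorem 1.** Let $\mathsf A$ be Schur stable, $d\ge l$, and $L\in(0,1/2]$. Suppose that Property 1 holds with $\bar r\ge dW$ and that
$$\epsilon(L,N):=\beta S\Big(3cL+\frac{2dW\bar m}{N}\Big)\le1.\tag{13}$$
Then the controller (10)–(12) has accuracy $\epsilon(L,N)$. In particular, for each $\epsilon\in(0,1]$, a choice of $L$ proportional to $\epsilon$ gives accuracy $\epsilon$ for every modulus $N\ge N_\epsilon$, where
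$$N_\epsilon=O(W\epsilon^{-1-l/d}),\qquad W=\begin{cases}O(\log(1/\epsilon))&\text{if $F$ has no eigenvalue of modulus one,}\\ O(\epsilon^{-1}\log(1/\epsilon))&\text{otherwise.}\end{cases}\tag{14}$$

*Proof.* Let $u,y$ be the signals of the encrypted loop, and put $\hat y:=\lceil y\rfloor_L=L\Theta m$. For the analysis only, define
$$x(k+1):=\tilde F(k)x(k)+\tilde G(k)\hat y(k),\qquad x(0):=\tilde x_0,$$
so that
$$\tilde H(k)x(k)=f(k)+\sum_{i=1}^kK_i(k)\hat y(k-i).\tag{15}$$
Define $e_0,e_x,e_u$ by (5), and let $\Delta:=3cSL+\delta dW\bar m$. Then $\beta\Delta=\epsilon(L,N)\le1$ and $\|e_0\|\le\Delta$. We prove by induction that $\|e_x(k)\|,\|e_u(k)\|\le\Delta$.

Assume these bounds at all times before $k$. By (6), $\|x(j)\|,\|y(j)\|\le S-1$ for $j\le k$. Hence $\|\hat y(j)\|\le S$, and $\|m(j)\|\le\bar m$ by Lemma 2.

Compare (15) with $\delta\zeta(k)$ term by term.

- For $i\le W$, the terms $K_i(k)\hat y(k-i)$ and $\delta\bar K_i(k)m(k-i)$ differ by at most $\delta d\bar m/2$.
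- For $i>W$, since $\hat y\in L\mathbb Z$, (9) shows that $K_i(k)\hat y(k-i)$ is congruent modulo $2S$ to $H_sF_L^{i-1}G_s\hat y(k-i)$. By (7), the latter terms sum to at most $L\|G\|S$ in norm.
- If $k<W$, then $\|f(k)-\delta\bar f(k)\|\le\delta/2$. Otherwise, by (7) and (9), $f(k)$ is congruent modulo $2S$ to a vector of norm at most $L\|x_0\|$.

Therefore there is a vector $u^*$ such that
$$u^*-\delta\zeta(k)\in2S\mathbb Z,\qquad\|u^*-\tilde H(k)x(k)\|\le cSL+\delta dW\bar m .$$
By (8), $\|u^*-Hx(k)\|\le\Delta$. Then (6) gives $\|u^*-u'(k)\|\le\beta\Delta$, so $\|u^*\|\le S-1$. By (12), $u(k)$ is the unique vector in $[-S,S)^h$ congruent to $\delta\zeta(k)$ modulo $2S$. It follows that $u(k)=u^*$ and $\|e_u(k)\|\le\Delta$. Moreover,
$$e_x(k)=(\tilde F(k)-F)x(k)+(\tilde G(k)-G)\hat y(k)+G(\hat y(k)-y(k))$$
has norm at most $2cSL+\|G\|L/2\le\Delta$. This completes the induction, and (6) yields (4) with $\epsilon=\beta\Delta$.

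For the second claim, take $L=\epsilon/(6\beta cS)$ and $N_\epsilon=4\beta SdW\bar m/\epsilon$. Neither $W$ nor $\bar m$ depends on $N$. Since $Q=O(L^{-3})$ and $F_a^{-1}$ is Schur stable, the first condition in (7) holds for all $T$ beyond a constant multiple of $\log(1/L)$. The same is true of the second condition if $F_s$ is Schur stable. In general $\|F_s^i\|=O((1+i)^n)$, and
$$\sum_{i\ge T}(1+i)^ne^{-Li}\le e^{-LT/2}\sum_{i\ge0}(1+i)^ne^{-Li/2}=O(L^{-n-1}e^{-LT/2}).$$
Hence $T=O(L^{-1}\log(1/L))$. ∎

**Remark 1** (*Choice of parameters*). One selects $L$ from the target accuracy, $T$ from (7), $N$ from (13), and finally a cryptosystem with $\bar r\ge dW$. No arithmetic condition is placed on $N$. With $d=l+h$, the network carries as many ciphertexts per step as in [1, Section III]. For a single-input single-output controller without eigenvalues on the unit circle, this choice gives $N=O(\epsilon^{-3/2}\log(1/\epsilon))$.

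If a re-encryption link is available, Lemma 2 can instead be combined with the representation of [1]. The factor $W$ then disappears, even for controllers with integrators.

**Proposition 1.** Let $\mathsf A$ be Schur stable, $(F,H)$ be observable, and $d\ge l$. Suppose that the actuator returns $d_u:=\lceil hd/l\rceil$ ciphertexts per step. Then accuracy $\epsilon$ is achievable under Property 1 with $\bar r=n(d+d_u)$ and $N=O(\epsilon^{-1-l/d})$.

*Proof.* Choose $R$ such that $\bar F:=F-RH$ is nilpotent. Lemma 2, with $(h,d_u)$ in place of $(l,d)$, writes $\hat u:=\lceil u\rfloor_L$ as $L\Theta_um_u$. The actuator returns the encrypted entries of $m_u(k)$. Replace (11) by
$$\zeta(k)=\Big\lceil\frac{H\bar F^kx_0}{\delta}\Big\rfloor+\sum_{i=1}^{\min\{k,n\}}\Big\lceil\frac L\delta H\bar F^{i-1}[G\Theta,\ R\Theta_u]\Big\rfloor\,\mathrm{col}\{m(k-i),m_u(k-i)\}.$$
Let $x(k+1):=\bar Fx(k)+G\hat y(k)+R\hat u(k)$ and $x(0):=x_0$. Since $h/d_u\le l/d$, as long as the past values of $\|y\|$ and $\|u\|$ are at most $S-1$,
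$$\|\delta\zeta(k)-Hx(k)\|\le\Delta_1:=\delta n(d+d_u)3^{l+h}(2S/L)^{l/d}.$$
Also, $e_x=G(\hat y-y)+R(\hat u-u)+Re_u$. The induction of Theorem 1 thus applies with $u^*=\delta\zeta(k)$ and
$$\Delta=(1+\|R\|)\Delta_1+(\|G\|+\|R\|)L/2,$$
provided $\beta\Delta\le1$. The accuracy is $\beta\Delta=O(L+L^{-l/d}/N)$, and we take $L$ proportional to $\epsilon$. ∎

## IV. Customized Design for RLWE-based Cryptosystems

Evaluated entrywise, (11) takes $hdW$ multiplications. We reduce this to one by keeping the entire window in a single ciphertext. Reading inner products from the coefficients of a polynomial product is a known technique [8], [15]. To slide the window, we subtract the same ciphertext that was added $W$ steps earlier, which removes its encryption error along with its message.

Let $\bar n:=dW$ and $\mathcal K(k):=[\bar K_1(k),\ldots,\bar K_W(k)]\in\mathbb Z^{h\times\bar n}$. With entries indexed from zero, define
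$$\begin{aligned}
\mathbf y(k)&:=\mathsf{Enc}\Big(\sum_{j=0}^{d-1}m_j(k)X^j\Big),\\
\mathbf K(k)&:=\mathsf{Enc}\Big(\sum_{i=0}^{h-1}\sum_{j=0}^{\bar n-1}\mathcal K_{ij}(k)X^{(i+1)\bar n-1-j}\Big),&&0\le k<T,\\
\mathbf f(k)&:=\mathsf{Enc}\Big(\sum_{i=0}^{h-1}\bar f_i(k)X^{(i+1)\bar n-1}\Big),&&0\le k<W.
\end{aligned}$$
Put $\mathbf y(k):=0$ for $k<0$ and $\mathbf f(k):=0$ for $k\ge W$.

**Algorithm 1.** Set $\mathbf z(0):=0$. At each time $k$, with ciphertext arithmetic modulo $(X^p+1,q)$:

1. The server sends $\bar{\mathbf u}(k):=\mathsf{Mult}(\mathbf K(j),\mathbf z(k))+\mathbf f(k)$, where $j\equiv k\pmod T$ and $0\le j<T$.
2. The actuator sets $u_i(k)$ to $\delta$ times the coefficient of $X^{(i+1)\bar n-1}$ in $\mathsf{Dec}(\bar{\mathbf u}(k))$.
3. The server sets $\mathbf z(k+1):=X^d\mathbf z(k)+\mathbf y(k)-X^{\bar n}\mathbf y(k-W)$.

**Theorem 2.** Let $\mathsf A$ be Schur stable, $d\ge l$, and $L\in(0,1/2]$, and let (13) hold. If the BGV parameters satisfy $p\ge hdW$ and $q>4pWE^2$, then Algorithm 1 has accuracy $\epsilon(L,N)$. It performs one $\mathsf{Mult}$ per step and uses no re-encryption or evaluation key.

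*Proof.* Induction on Step 3 gives the exact identity of ciphertexts
$$\mathbf z(k)=\sum_{i=1}^WX^{d(i-1)}\mathbf y(k-i).$$
Thus the phase of $\mathbf z(k)$ is congruent modulo $q$ to a polynomial of norm at most $WE$. Modulo $N$, that polynomial is $\sum_{j<\bar n}z_jX^j$, where $z:=\mathrm{col}\{m(k-i)\}_{i=1}^W$ and $m$ is zero at negative times.

The phase of $\bar{\mathbf u}(k)$ is therefore congruent to a polynomial of norm at most $pWE^2+E<q/2$. Decryption consequently returns the product of the two messages plus the offset, modulo $(X^p+1,N)$.

In this product, $\mathcal K_{i'j}z_{j'}$ has degree $(i'+1)\bar n-1-j+j'$. Because $|j-j'|<\bar n$, this degree equals $(i+1)\bar n-1$ exactly when $i'=i$ and $j'=j$. All degrees are at most $p+\bar n-2$. Terms folded back by $X^p=-1$ thus land in degrees at most $\bar n-2$, which are not read. Step 2 returns (12), and the proof of Theorem 1 applies. ∎

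## V. Discussions

### A. Lower Bound on the Modulus

Suppose that the sensor encodes $y(0)$ by an arbitrary map $\mathcal E:\mathbb R^l\to\mathbb Z_N^d$, the server forms linear combinations with encrypted coefficients, and the actuator rescales one plaintext per input. Then
$$u(1)=\delta\big((\phi_0+\Phi\,\mathcal E(y(0)))\bmod N\big)\tag{16}$$
for some $\delta>0$, $\phi_0\in\mathbb Z^h$, and $\Phi\in\mathbb Z^{h\times d}$. Re-encryption is allowed in this model, since $u(0)$ does not depend on $y(0)$ and only affects $\phi_0$. The model includes [1, Section III] and all the designs above.

**Theorem 3.** Let $H\ne0$ and $d\ge l$. Fix $\rho>0$ such that all controllers $(F,G^\dagger,H,x_0)$ with $\|G^\dagger-G\|\le\rho$ stabilize (1). Suppose that each of them has an implementation of the form (16) with accuracy $\epsilon$, where $N$, $\delta$, and $\mathcal E$ are common to the family. Then
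$$N=\Omega(\epsilon^{-1-l/d}).$$

The proof rests on the following arithmetic fact, which is proved in the Appendix.

**Lemma 3.** For $d\ge l$, there are $c_1,\eta_0>0$, depending only on $d$ and $l$, with the following property. Let $\lambda>0$, $0<\eta\le\eta_0$, and $\phi,\psi:[-1,1]^l\to\mathbb Z^d$. If an integer-valued function $Z$ satisfies
$$|Z(a,\xi)|\le2N,\qquad|Z(a,\xi)-\lambda a^\top\xi|\le\lambda\eta,\qquad Z(a,\xi)\equiv\phi(a)^\top\psi(\xi)\pmod N$$
for all $a,\xi\in[-1,1]^l$, then $N\ge c_1\eta^{-1-l/d}$.

*Proof of Theorem 3.* Pick an entry $H_{ij}\ne0$. For $a,\xi\in[-1,1]^l$, take $G^\dagger=G+(\rho/l)\mathsf e_ja^\top$, $x_p(0)=0$, and $v(0)=\bar w\xi$. Then
$$u_i'(1)=(HFx_0)_i+\bar w(HG\xi)_i+\theta a^\top\xi,\qquad\theta:=H_{ij}\rho\bar w/l.$$
Let $Y(a,\xi):=u_i(1)/\delta\in\mathbb Z_N$, and set
$$Z(a,\xi):=\mathrm{sgn}(\theta)\big(Y(a,\xi)-Y(a,0)-Y(0,\xi)+Y(0,0)\big).$$
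By (4), the first two conditions of Lemma 3 hold with $\lambda=|\theta|/\delta$ and $\eta=4\epsilon/|\theta|$. Let $\Phi_i(a)$ be the $i$-th row of $\Phi$ for the controller indexed by $a$. Then (16) gives
$$Z(a,\xi)\equiv\mathrm{sgn}(\theta)\,(\Phi_i(a)-\Phi_i(0))\,(\mathcal E(\bar w\xi)-\mathcal E(0))\pmod N,$$
which is the third condition. ∎

The family in Theorem 3 is compact, so $S$, $\beta$, and $c$ can be chosen uniformly over it. Our designs then use a common $N$, $\delta$, and $\mathcal E$. Within this model, Proposition 1 is therefore optimal up to a constant. Theorem 1 is optimal up to a factor $\log(1/\epsilon)$ when $F$ has no eigenvalue on the unit circle. The bound does not cover actuators that decode nonlinearly or combine several plaintexts into one input.

### B. Lower Bound on the Window

With a memoryless sensor and no re-encryption, $h$ evaluations of $\mathsf{Prod}$ read at most $h\bar r$ past samples. The next theorem thus also bounds $\bar r$ from below.

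**Theorem 4.** Let (2) be controllable and observable, with $x_0=0$ and $F$ not nilpotent. Consider an implementation in which $u(k)$ is an arbitrary function of $k$ and $\{y(j):j\in\mathcal J_k\}$, for fixed sets $\mathcal J_k\subset\{0,\ldots,k-1\}$ of size at most $W$. Accuracy $\epsilon$ requires $W=\Omega(\log(1/\epsilon))$. If in addition $A$ is Schur stable and $F$ has bounded powers and spectral radius one, it requires $W=\Omega(1/\epsilon)$.

*Proof.* Let $\Gamma_i:=HF^{i-1}G$. For a horizon $\tau\ge1$, put
$$a:=\max\{1,\|\Gamma_1\|,\ldots,\|\Gamma_\tau\|\},\qquad b:=1+\sum_{i=0}^{\tau-1}\|CA^iB\|,\qquad\theta:=\frac{\bar w}{2ab}.$$
We claim that $\tau-i\in\mathcal J_\tau$ for each $i\le\tau$ with $\theta\|\Gamma_i\|>4\tau a\epsilon$. This inequality implies $4\tau\epsilon<\theta$.

Let $y^*$ be either the zero sequence or the single pulse $y^*(\tau-i)=\theta\xi$, where $\|\xi\|=1$ and $\|\Gamma_i\xi\|=\|\Gamma_i\|$. In the implemented loop, take $x_p(0)=0$, $w=0$, and $v(k)=y^*(k)-Cx_p(k)$, so that $y=y^*$.

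Suppose that $k\le\tau$ and $v(0),\ldots,v(k-1)$ are admissible. Continuing $v$ by zeros and using (4) and causality, we obtain
$$\Big\|u(j)-\sum_{t=1}^j\Gamma_ty^*(j-t)\Big\|\le\epsilon+ja\epsilon\le2\tau a\epsilon,\qquad j\le k.\tag{17}$$
Hence $\|u(j)\|\le2a\theta$, and $\|v(k)\|\le\theta+2a\theta(b-1)\le\bar w$. By induction, (17) holds at $j=\tau$ for both choices of $y^*$. The two values of $u(\tau)$ differ by at least $\theta\|\Gamma_i\|-4\tau a\epsilon>0$, which proves the claim.

Let $\mathcal O$ and $\mathcal C$ be the observability and controllability matrices of (2). They have a left and a right inverse, respectively, and the blocks of $\mathcal OF^t\mathcal C$ are $\Gamma_{t+1},\ldots,\Gamma_{t+2n-1}$. Thus, for some $c_2>0$ and all $t\ge0$,
$$\max_{t<i\le t+2n}\|\Gamma_i\|\ge c_2\|F^t\|\ge c_2\varrho^t,$$
where $\varrho>0$ is the smaller of $1$ and the spectral radius of $F$. By the claim,
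$$W\ge\lfloor\tau/(2n)\rfloor\qquad\text{whenever}\qquad 8\tau a^2b\,\epsilon<c_2\bar w\varrho^\tau.$$
Since $a$ and $b$ grow at most exponentially in $\tau$, we can take $\tau$ of order $\log(1/\epsilon)$. Under the additional assumptions, $a$ and $b$ are bounded and $\varrho=1$, so we can take $\tau$ of order $1/\epsilon$. ∎

Under these assumptions, the first window in (14) has the optimal order. The second is optimal up to a logarithm in cases such as integral control of a stable plant.

### C. Comparison to Previous Results

The table compares RLWE designs per time step. Communication counts integers modulo $q$. The first two rows follow [1, Section V], and the third follows [8].

| Design | Re-encryption | Integer $F$ needed | Main operations | Communication |
|---|---|---|---|---|
| [4] | yes | no | $n+1$ relinearized products and $h+l-1$ rotations | $6p$ |
| [1] | yes | no | $2n$ $\mathsf{Mult}$ | $7p$ |
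| [8] | no | yes | at least $3+\log_2n$ external products | $4p$ |
| Algorithm 1 | no | no | one $\mathsf{Mult}$ | $5p$ |

Algorithm 1 stores $O(W)$ ciphertexts and needs $p\ge hdW$, whereas [1] stores $O(n)$ and needs $p\ge h\max\{h,l\}$. The server also learns the period $T$. When $F$ has an eigenvalue on the unit circle, the window is long and the modulus bound in (14) exceeds that of [1]. In that case Proposition 1 is preferable if the return link exists.

## VI. Numerical Example

The following values are computed from the worst-case bounds above, not from a simulation. Let
$$A=\tfrac32,\quad B=C=H=1,\quad F=-\tfrac32,\quad G=-\tfrac94,\quad x_0=0,\quad\bar w=1.$$
The controller is unstable and its pole is not an integer. Since $\mathsf A^2=0$ and $\|\mathsf A\|=15/4$, (6) holds with $\beta=6$. The nominal signals are bounded by $63/8$, so we take $S=10$. Also, $c=23/4$.

For $L=10^{-6}$, condition (7) reads $(3/2)^T\ge10^{25}$, giving $T=142$ and $W=284$. With $d=12$ we have $\bar m<12.2$, and $N=2^{32}$ gives $\epsilon(L,N)<2.3\times10^{-3}$. With $d=1$, the same bound would need $N>2^{50}$.

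As $hdW=3408$, Theorem 2 applies with $p=4096$, $\sigma=19$, and an odd $q\approx2^{95}$. This is below the limit of about $2^{109}$ listed in [17] for 128-bit security at this degree.

## VII. Conclusion

Multiplicative depth one suffices to reproduce any stabilizing controller (2) under bounded disturbances without re-encryption. On BGV with $p\ge hdW$, one multiplication per step is enough. In the model of Theorem 3, the modulus must have order at least $\epsilon^{-1-l/d}$. This order is attained with re-encryption for observable controllers, and within a factor $W$ without it. Whether that factor is necessary is left open.

## Appendix: Proof of Lemma 3

We compare the size of certain minors with their divisibility, in the spirit of the determinant method [16], and then count lattice points. Write $t_+:=\max\{t,0\}$. We may assume $\eta\le1/9$. We may also assume $N\le\eta^{-2}$, because $1+l/d\le2$.

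*Step 1: Scales.* Taking $a=\xi=\mathsf e_1$ shows that $Z(\mathsf e_1,\mathsf e_1)$ is a positive integer and that $1/2\le\lambda\le4N$. Taking $a=\mathsf e_1$ and $\xi=\mathsf e_1/(2\lambda)$ shows that an integer lies within $\lambda\eta$ of $1/2$, so $\lambda\eta\ge1/2$. Thus $D:=8N\eta$ satisfies $\lambda\eta\le D$ and $1\le D\le N$.

*Step 2: A matrix with distinct rows and columns.* The grid $(3\eta\mathbb Z)^l\cap[-1,1]^l$ has $P\ge(3\eta)^{-l}$ points. Let $\mathsf Z$ be the $P\times P$ matrix of values of $Z$ on pairs of grid points. Two distinct grid points $a,a'$ differ by at least $3\eta$ in some coordinate $i$. The grid contains $\xi=t\mathsf e_i$ with $t>1-3\eta\ge2/3$. For this point $|(a-a')^\top\xi|>2\eta$, so $Z(a,\xi)\ne Z(a',\xi)$. Hence the rows of $\mathsf Z$ are pairwise distinct, and by symmetry so are its columns.

*Step 3: Size and divisibility of minors.* The matrix $\mathsf Z$ is the sum of a matrix of rank at most $l$ with entries bounded by $4lN$ and a matrix with entries bounded by $D$. Expand an $r\times r$ minor multilinearly in its columns. Terms with more than $l$ columns from the first summand vanish. Since $1\le D\le N$,
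$$|\text{minor}|\le C_rN^lD^{(r-l)_+},\qquad C_r:=2^rr!\,(4l)^l.\tag{18}$$
The matrix $\mathsf Z$ is also the sum of an integer matrix of rank at most $d$ and $N$ times an integer matrix. The same expansion shows that every $r\times r$ minor is divisible by $N^{(r-d)_+}$.

*Step 4: Bounded rank.* Let $r_0:=2d+l+1$. A nonzero minor of size $r_0$ would give $N^{r_0-d}\le C_{r_0}N^lD^{r_0-l}$, that is,
$$1\le C_{r_0}N^d(8\eta)^{2d+1}\le C_{r_0}8^{2d+1}\eta .$$
This fails when $\eta_0$ is small enough. Hence the real rank $r$ of $\mathsf Z$ satisfies $1\le r<r_0$.

*Step 5: Counting.* Choosing a basis of the lattice generated by the columns, write $\mathsf Z=UV^\top$ with $U,V\in\mathbb Z^{P\times r}$ of rank $r$. By Step 2, each of $U$ and $V$ has pairwise distinct rows. Let $\mu_U$ be the largest absolute value of an $r\times r$ minor of $U$, and let $\gamma_U$ be the greatest common divisor of these minors. By the Smith normal form, the lattice generated by the rows of $U$ has covolume $\gamma_U$.

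Take $r$ rows attaining $\mu_U$ as a basis of $\mathbb R^r$. By Cramer's rule, every row of $U$ has coordinates in $[-1,1]^r$ in this basis. This cube is covered by $3^r$ integer translates of $[0,1)^r$, each containing exactly $\mu_U/\gamma_U$ points of the row lattice. Therefore $P\le3^r\mu_U/\gamma_U$, and likewise $P\le3^r\mu_V/\gamma_V$.

The $r\times r$ minors of $\mathsf Z$ are exactly the products of such a minor of $U$ and one of $V$. Their largest absolute value is $\mu_U\mu_V$, and their greatest common divisor is $\gamma_U\gamma_V$. Step 3 now gives
$$(3\eta)^{-2l}\le P^2\le9^rC_r\frac{N^lD^{(r-l)_+}}{N^{(r-d)_+}}\le9^{r_0}C_{r_0}N^lD^{d-l},$$
where the last inequality uses $D\ge1$ if $r\le d$, and $D\le N$ if $r>d$. Substituting $D=8N\eta$ shows that $N^d$ is at least a positive constant times $\eta^{-d-l}$. ∎
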